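# The exact convergence exponent of feasible directions with quadratic Taylor approximants for convex programs with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of feasible directions of [1] with second-order Taylor polynomials as approximants. The program has a compact family of constraints, a Slater point and a bounded initial level set. Its data are convex and uniformly of Hölder class $r$, $2<r\le\infty$, on an open set containing the domain. We prove that the error in the objective after $k$ steps is $O(k^{-\kappa+\varepsilon})$ for every $\varepsilon>0$, where

$$\kappa=\frac{(r-1)^2}{2r-1}\quad(2<r\le 6),\qquad \kappa=\frac{5(r-1)}{r+5}\quad(6\le r<\infty),\qquad \kappa=5\quad(r=\infty).$$

The constants depend on the problem and on its dimension. For every $r$, an example with 13 variables and infinitely many constraints shows that $\kappa$ cannot be increased.

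## Introduction

The method of [1] obtains a direction from convex approximants of the objective and the constraints, and then minimizes along that direction. If the approximants are minorants with at most quadratic error, as linearizations are, Theorem 3 of [1] gives the rate $O(1/k)$.

The most obvious nonlinear approximants, the Taylor polynomials of second order, are in general not minorants. We determine how much is gained or lost by using them. Under assumptions (A1)–(A3) below, the worst-case exponent takes these values:

| $r$ | $\downarrow 2$ | $3$ | $2+\sqrt2$ | $4$ | $6$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\kappa$ | $1/3$ | $4/5$ | $1$ | $9/7$ | $25/11$ | $3$ | $5$ |

The method uses only two derivatives, yet each further derivative of the data improves the exponent. The upper bound rests on a property of convex polynomials of degree five (Lemma 3), which excludes long runs of short steps. Polynomials of degree six lack this property, and this accounts for the change of formula at $r=6$.

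## Problem statement and iterative scheme

We consider

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\},$$

with admissible set $S$ and a starting point $x^0\in S$. Fix $2<r\le\infty$. The assumptions are as follows.

**(A1)** $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space. The functions $F$ and $f_t$ are convex and twice continuously differentiable on an open convex set $\Omega\supset C$. Moreover $f_t,f_t',f_t''$ are continuous on $T\times\Omega$.

**(A2)** The data are *of class $r$*. For finite $r$ and $p=\lceil r\rceil-1$, this means that on each compact subset of $\Omega$ the derivatives of $F$ and $f_t$ up to order $p$ are bounded, and those of order $p$ are Hölder continuous with exponent $r-p$, uniformly in $t$. Class $\infty$ means class $r$ for every finite $r$.

**(A3)** $S_0=\{x\in S\mid F(x)\le F(x^0)\}$ is bounded, and some $\tilde x\in C$ satisfies $f_t(\tilde x)<0$ for all $t$.

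Thus class 3 means locally Lipschitz Hessians. We write $g''(x)[v]=v^T\nabla^2g(x)v$ and

$$Qg(x,\xi)=g(x)+g'(x)(\xi-x)+\tfrac12g''(x)[\xi-x].$$

With these approximants the scheme of [1] reads as follows. Fix $\alpha,\beta>0$. Given $x^k\in S$, put $T^k_\alpha=\{t\mid f_t(x^k)\ge-\alpha\}$ and

$$H^k(\xi)=\max\{QF(x^k,\xi)-F(x^k),\ Qf_t(x^k,\xi)\ (t\in T^k_\alpha)\}.$$

Then $\xi^k$ is any solution of

$$\min\{H^k(\xi)\mid \xi\in C,\ |\xi-x^k|\le\beta\},\tag{1}$$

and $x^{k+1}$ is any solution of

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\}.\tag{2}$$

Let $\hat F$ be the optimal value of (P). We abbreviate

$$\tau^k=H^k(\xi^k),\qquad \delta^k=F(x^k)-\hat F,\qquad d^k=\xi^k-x^k,\qquad \Delta^k=x^{k+1}-x^k=\lambda_kd^k.$$

Finally,

$$q=\min\{r,6\},\qquad \kappa=\frac{(r-1)(q-1)}{r+q-1},$$

with $\kappa=5$ for $r=\infty$.

## Rate of convergence

As in [1], we first estimate $\tau^k$ by $\delta^k$, and then the decrease of $F$ by $\tau^k$. In the lemmas of this section $r$ is finite. The letters $c$ and $L$ denote positive constants independent of $k$ and $t$.

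**Lemma 1:** *For every $p$ there is $A\ge1$ with the following property. If $h\ge0$ is continuous on $[0,a]$ and differs there by at most $e$ from a polynomial of degree $\le p$, then*

$$h(0)\le A\Big(a^{-2}\int_0^a(a-u)h(u)\,du+e\Big).$$

*Proof:* By scaling, let $a=1$. If $\pi$ is the polynomial, then $0\le h\le\pi+e\le h+2e$. The expression $\int_0^1(1-u)|\cdot|\,du$ is a norm on the polynomials of degree $\le p$, so a multiple of it bounds the value at $0$. Apply this to $\pi+e$. q.e.d.

**Lemma 2:** $\tau^k\le-c\,(\delta^k)^{r/(r-1)}$.

*Proof:*

— Let $\hat x$ solve (P), and put $x=\hat x+c_0\delta^k(\tilde x-\hat x)$ with a small fixed $c_0>0$. This point lies in the compact set $\operatorname{conv}(S_0\cup\{\tilde x\})\subset C$. By convexity there is a fixed $\rho>0$ with

$$F(x)-F(x^k)\le-\rho\delta^k,\qquad f_t(x)\le-\rho\delta^k\quad\forall t.$$

(This is essentially Lemma 2 of [1].)

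— Let $g(u)$ be the value of $F-F(x^k)$, or of some $f_t$, at $x^k+u(x-x^k)$. Then $g(0)\le0$, and $g(a)\le-\rho a\delta^k$ for $0<a\le1$. Lemma 1, applied to $g''$, gives

$$a^2g''(0)\le A\big(g(a)-g(0)-ag'(0)+La^r\big).$$

For $u=a/A$ it follows that

$$g(0)+ug'(0)+\tfrac12u^2g''(0)\le\Big(1-\frac1A\Big)g(0)+\frac{g(a)+La^r}{A}\le\frac{-\rho a\delta^k+La^r}{A}.$$

Choose $a=c_1(\delta^k)^{1/(r-1)}$ with $c_1$ small. Then $x^k+u(x-x^k)$ is admissible in (1), and the right side is at most $-\rho a\delta^k/(2A)$. q.e.d.

The next lemma concerns a polygonal path along which a nearly convex quintic has almost no curvature at the start of each edge, in the direction of that edge. If two successive parts of the path each span the space, then the quintic must be nearly affine.

**Lemma 3:** *Let $y^0=0$ and $y^{k+1}=y^k+v^k$ in $\mathbb R^n$, with $|v^k|\le1$ for $0\le k<m$. Let $B=\{y\mid |y|\le2m\}$, and let $P$ be a polynomial of degree $\le5$ with $\max_B\|P''\|=1$. Suppose that $0<\theta\le1\le K$ and*

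*(i) $P''\succeq-\theta\,\mathrm{Id}$ on $B$;*

*(ii) $P''(y^k)[v^k]\le\theta$ for all $k<m$;*

*(iii) for some $i$, both $\sum_{k<i}v^k(v^k)^T$ and $\sum_{k\ge i}v^k(v^k)^T$ are $\succeq K^{-2}\mathrm{Id}$.*

*Then $\theta\ge cK^{-10}$, where $c>0$ depends only on $n$ and $m$.*

*Proof:* The $O$-constants in this proof depend only on $n$ and $m$. All derivatives of $P$ of order $\ge2$ are $O(1)$ on $B$.

— Fix $k<m$ and $|v|\le1$. Put $G(a,b)=P(y^k+av^k+bv)$ and $h(a)=G_{bb}(a,0)$. For $e=\pm\theta^{1/4}$, condition (i) gives

$$G_{aa}(0,e)+\tfrac32e\,G_{ab}(0,e)+\tfrac9{16}e^2G_{bb}(0,e)\ge-4\theta .$$

The mean of the two left sides is

$$G_{aa}(0,0)+e^2\big(\tfrac12h''(0)+\tfrac32h'(0)+\tfrac9{16}h(0)\big)+O(e^4).$$

By (ii) we conclude that

$$2h''(0)+6h'(0)+\tfrac94h(0)\ge-O(\sqrt\theta).$$

Since $h$ has degree at most three,

$$8h(1)-h(2)=2h''(0)+6h'(0)+7h(0).$$

Also $h(2)\ge-\theta$ by (i). Hence $8h(1)\ge\frac{19}4h(0)-O(\sqrt\theta)$, that is,

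$$P''(y^k)[v]\le\tfrac{32}{19}P''(y^{k+1})[v]+O(\sqrt\theta).$$

Take $v=v^j$ and go backwards from (ii). This gives

$$P''(y^k)[v^j]\le O(\sqrt\theta)\qquad(k\le j).\tag{3}$$

— Fix $j\ge i$. The polynomial $R_j(y)=P''(y)[v^j]+\theta$ has degree at most three and is nonnegative on $B$. Let $Y=\operatorname{conv}\{y^0,\dots,y^i\}$.

For $y,y'\in Y$, interpolate $u\mapsto R_j(y+u(y'-y))$ at $u=-1,0,1,2$. The four corresponding points lie in $B$. For $0\le u\le1$ the Lagrange weights of the two outer nodes are nonpositive. Those of the inner nodes are nonnegative, with sum $1+u(1-u)/2$. Therefore

$$R_j\le\tfrac98\max\{R_j(y),R_j(y')\}\quad\text{on }[y,y'].$$

Adding the vertices of $Y$ one at a time and using (3), we find $R_j=O(\sqrt\theta)$ on $Y$.

— By (iii), every $w$ with $|w|\le1/K$ has the form $\sum_{k<i}c_kv^k$ with $|c_k|\le1$. Put $c_{-1}=c_i=0$, and let $\bar y$ be the mean of $y^0,\dots,y^i$. Then

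$$\bar y+\frac{w}{2m}=\sum_{k=0}^i\Big(\frac1{i+1}+\frac{c_{k-1}-c_k}{2m}\Big)y^k\in Y.$$

So $Y$ contains a ball of radius $1/(2mK)$. Since $R_j$ has degree at most three, $R_j=O(K^3\sqrt\theta)$ on $B$.

— The matrix $P''(y)+\theta\,\mathrm{Id}$ is positive semidefinite on $B$. By the second half of (iii), its trace is at most $K^2\sum_{j\ge i}R_j(y)$. Hence $1=\max_B\|P''\|=O(K^5\sqrt\theta)$. q.e.d.

**Lemma 4:** *Let $\sigma>1/(q-1)$. There are $N$, $\eta_0>0$ and $c>0$ with the following property. If $0<\eta\le\eta_0$, and $\tau^k\le-\eta$ for $N$ consecutive indices $k$, then one of these indices satisfies*

$$\delta^{k+1}-\delta^k\le-c\,\eta^{1+\sigma}.$$

*Proof:* Put

$$\varepsilon=\sigma(q-1)-1>0,\qquad \gamma=\tfrac1{11}\min\{\varepsilon,\sigma,2\},\qquad K=\eta^{-\gamma},$$

and let $N=4^b$ with an integer $b>2n/\gamma$. Constants may depend on $N$, but not on $\eta$, which is taken small. All points at which derivatives are estimated then lie in a fixed compact convex neighbourhood of $S_0$ in $\Omega$.

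We first show that some $\lambda_k\ge\eta^\sigma$. Suppose that $\lambda_k<\eta^\sigma$ for all $N$ indices.

— For small $u\ge0$ we have, as in Lemma 4a) of [1],

$$F'(x^k+ud^k)d^k\le-\eta+Lu,\qquad f_t(x^k+ud^k)\le\begin{cases}-u\eta+Lu^2&(t\in T^k_\alpha),\\-\alpha+Lu&(t\notin T^k_\alpha).\end{cases}$$

Hence $\lambda_k\ge c\eta$. Since $\lambda_k<1$ and $T$ is compact, (2) also implies

$$F'(x^{k+1})\Delta^k\ge0\qquad\text{or}\qquad f_t(x^{k+1})=0\ \text{ for some }t.\tag{4}$$

— For an interval $I$ of the $N$ indices, put

$$E(I)=\eta^4\mathrm{Id}+\sum_{k\in I}\Delta^k(\Delta^k)^T.$$

Then $\eta^{4n}\le\det E(I)\le1$. Start with the whole interval and divide it into four equal consecutive parts. If one part has determinant below $K^{-2}\det E(I)$, replace $I$ by that part and repeat. This cannot happen $b$ times, because $K^{-2b}<\eta^{4n}$.

We thus reach an interval $I$ whose quarters $I_1,\dots,I_4$ all satisfy $\det E(I_l)\ge K^{-2}\det E(I)$. The eigenvalues of $E(I_l)$ relative to $E(I)$ lie in $(0,1]$, so

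$$E(I_l)\succeq K^{-2}E(I)\qquad(l=1,\dots,4).\tag{5}$$

— We claim that there are a function $g$ among $F$ and the $f_t$, and an interval $J\subset I$ beginning with two of the quarters, such that

$$e_k:=\lambda_k\eta+\frac{g''(x^k)[\Delta^k]}{2\lambda_k}\le2ND\quad(k\in J),\tag{6}$$

where

$$D:=\max_{k\in J}\big(g'(x^{k+1})-g'(x^k)\big)\Delta^k.$$

If the first alternative in (4) holds throughout $I_3\cup I_4$, take $g=F$ and $J=I_3\cup I_4$. From $\tau^k\le-\eta$ we get $e_k\le-F'(x^k)\Delta^k\le D$.

Otherwise $f_t(x^{j+1})=0$ for some $t$ and some $j\in I_3\cup I_4$. Take $g=f_t$ and $J=\{k\in I\mid k\le j\}$. For $k\in J$ we have $|x^k-x^{j+1}|\le N\beta\eta^\sigma$, so $t\in T^k_\alpha$. Multiplying $Qg(x^k,\xi^k)\le-\eta$ by $\lambda_k$ gives $\lambda_kg(x^k)+g'(x^k)\Delta^k\le-e_k$. By convexity,

$$g(x^{k+1})\le g(x^k)+g'(x^{k+1})\Delta^k\le(1-\lambda_k)g(x^k)+D-e_k.$$

We iterate from the first index of $J$, where $g\le0$, and obtain

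$$0=g(x^{j+1})\le\sum_{k\in J}(D-e_k)\prod_{k<l\le j}(1-\lambda_l).$$

The products lie in $[\frac12,1]$, and $D,e_k\ge0$. This proves (6).

With $\lambda=\max_{k\in J}\lambda_k$, inequality (6) gives

$$D\ge c\eta\lambda\ge c'\eta^2,\qquad g''(x^k)[\Delta^k]=O(\eta^\sigma D)\quad(k\in J).\tag{7}$$

— Take the polygonal path with edges $\Delta^k$, $k\in J$. Extend it at each end by $n$ edges equal to $\eta^2$ times the coordinate unit vectors. On a new edge $\Delta$ we have $g''[\Delta]=O(\eta^4)=O(\eta^2D)$.

Let $z$ be the starting point of the extended path, and substitute $x=z+E(J)^{1/2}y$. In the variable $y$ the path has $m\le N+2n$ edges, each of length at most 1. If we cut it after the first quarter contained in $J$, condition (iii) of Lemma 3 follows from (5) and $E(J)\preceq E(I)$.

Let $\tilde g(y)=g(x)$, and let $P$ be the Taylor polynomial of $\tilde g$ at $0$ of degree $\lceil q\rceil-1\le5$. Since $\|E(J)^{1/2}\|=O(\lambda)$, we have on $B$

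$$\|\tilde g''-P''\|=O(\lambda^q)=O(\lambda\eta^{1+\varepsilon})=O(\eta^\varepsilon D).$$

The mean value theorem gives $\max_B\|\tilde g''\|\ge D$. Hence $M:=\max_B\|P''\|\ge D/2$.

By the convexity of $\tilde g$ and by (7), the polynomial $P/M$ satisfies (i) and (ii) with

$$\theta=O(\eta^\varepsilon+\eta^\sigma+\eta^2)=O(K^{-11}).$$

For small $\eta$ this contradicts Lemma 3.

— Thus $\lambda_k\ge a:=\eta^\sigma$ for some $k$. By (2) and convexity, $h(u)=-F'(x^k+ud^k)d^k$ is nonnegative on $[0,\lambda_k]$, and $h(0)\ge\eta$. On $[0,a]$ it differs from a polynomial of degree $\le4$ by $O(a^{q-1})=O(\eta^{1+\varepsilon})$. Lemma 1 gives, for small $\eta$,

$$\delta^k-\delta^{k+1}\ge\int_0^ah(u)\,du\ge\frac{a\eta}{2A}.$$

q.e.d.

Lemmas 2 and 4 together give the upper bound.

**Theorem 1:** *Assume (A1)–(A3) with $2<r\le\infty$. For every $\nu>1/\kappa$ there are $N$ and $\rho>0$ such that*

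$$\delta^{k+N}\le\big(1-\rho\,(\delta^k)^\nu\big)\,\delta^k\qquad\text{for all }k.$$

*Consequently $\delta^k=O(k^{-\kappa+\varepsilon})$ for every $\varepsilon>0$. The constants may depend on the problem, including $n$, and on $x^0,\alpha,\beta$.*

*Proof:* Since $\kappa\to5$ as $r\to\infty$, it suffices to treat finite $r$. Define $\sigma$ by $1+\nu=(1+\sigma)r/(r-1)$. The identity

$$1+\frac1\kappa=\frac r{r-1}\cdot\frac q{q-1}$$

shows that $\sigma>1/(q-1)$.

If $\delta^{k+N}\le\delta^k/2$, the asserted inequality holds for small $\rho$. Otherwise put $\eta=c(\delta^k)^{r/(r-1)}$ with a small fixed $c$. Then $\eta\le\eta_0$, and Lemma 2 gives $\tau^l\le-\eta$ for $k\le l<k+N$. The inequality now follows from Lemma 4.

As long as the errors are positive, it implies $(\delta^{k+N})^{-\nu}\ge(\delta^k)^{-\nu}+\nu\rho$. Hence $\delta^k=O(k^{-1/\nu})$. q.e.d.

Rates for first-order feasible directions go back to [2]. Quadratic Taylor approximants for infinitely many functions appear in [3], where superlinear convergence is proved under strong convexity. In [4] they are combined with a line search on a compact set, and cluster points are shown to be stationary.

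The idea that convexity lets second derivatives control third derivatives is due to Nesterov [5]. Without functional constraints it leads to the rate $O(k^{1-r})$, $r\le4$, for regularized Newton steps [6], and for damped Newton steps under hypotheses in the local Hessian norm [7]. Regularized Taylor approximants with functional constraints are treated in [8].

The bounds of [6] and [7] concern other methods or other hypotheses. They are free of the dimension and better than ours for small $r$, but they stop at the exponent 3. Theorem 1 passes that exponent for $r>10$, with no regularization and with infinitely many constraints.

## Sharpness of the rate

We first prescribe the iterates and then construct constraints that produce them. This way of building examples is familiar from [9] and, for convex functions, from [10]. One family of constraints will determine $\xi^k$, and a second will determine $\lambda_k$.

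Fix $2<r\le\infty$. For $i\ge i_0$ put

$$\theta_i=\frac1{i\log^2i},\qquad \eta_i=\begin{cases}\theta_i^{\,r}&(r<\infty),\\ e^{-\sqrt i}&(r=\infty),\end{cases}\qquad \ell_i=\eta_i^{1/(q-1)},$$

$$z_i=\sum_{j\ge i}\theta_j,\qquad J_i=[z_{i+1},z_i],\qquad m_i=\sum_{j>i}\eta_j .$$

The index $i_0$ is odd and sufficiently large. In particular:

- $z_{i_0}$ is small, and $\ell_i\le\theta_i$;
- $\eta_i/\theta_i$ is small and decreasing;
- $\theta_i/\theta_{i+1}$ and $\eta_i/\eta_{i+1}$ are as close to 1 as required.

**Lemma 5:** *There are a bounded sequence $w_i\in\mathbb R^{10}$, with first coordinates $z_i$, and affine functions $L_i$ with uniformly bounded coefficients, such that*

$$L_i(w_i)=L_i(w_{i+1})=0,\qquad L_i(w_j)\le-\operatorname{dist}(z_j,J_i)\quad\forall j.$$

*Proof:*

— We use a special case of Assouad's embedding [11]. Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb C^3=\mathbb R^6$, and put

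$$\Gamma(z)=\sum_{l\ge0}4^{-l}\exp(\sqrt{-1}\,16^lz)\,e_{l\bmod3}.$$

For $0<h=|z-z'|\le1$ choose $j$ with $\frac18<16^jh\le2$. The increment of the $l$-th term has modulus at most $\min\{4^lh,\,2\cdot4^{-l}\}$. That of the $j$-th term has modulus at least $0.84\cdot4^jh$. The other terms in the same coordinate contribute at most $\frac{17}{63}4^jh$. Thus

$$\tfrac12\,4^jh\le|\Gamma(z)-\Gamma(z')|\le\tfrac43\,4^jh+\tfrac23\,4^{-j}.$$

The points $u_j=\sqrt{32}\,\Gamma(z_j)$ therefore satisfy

$$|z_i-z_j|\le|u_i-u_j|^2\le480\,|z_i-z_j|.$$

— Let $p_j\in\mathbb R^2$ run cyclically through the vertices of a regular polygon with $M=961$ sides. Let $\pi_i$ be an affine function, depending only on $i \bmod M$, that vanishes at $p_i$ and $p_{i+1}$ and is at least 1 at the other vertices.

Put $w_j=(z_j,u_j,|u_j|^2,p_j)$, and for $w=(z,u,\zeta,p)$ define

$$L_i(w)=-2\big(\zeta-\langle u,u_i+u_{i+1}\rangle+\langle u_i,u_{i+1}\rangle\big)-480\,\theta_i\pi_i(p).$$

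Then

$$L_i(w_j)=|u_i-u_{i+1}|^2-|u_j-u_i|^2-|u_j-u_{i+1}|^2-480\,\theta_i\pi_i(p_j),$$

which vanishes for $j=i,i+1$.

For other $j$ let $D=\operatorname{dist}(z_j,J_i)$. Then $L_i(w_j)\le-2D+480\,\theta_i(1-\pi_i(p_j))$. This suffices unless $j\equiv i$ or $i+1 \pmod M$. In that case $D\ge(M-1)\theta_{i+M}\ge480\,\theta_i$, and again $L_i(w_j)\le-D$. q.e.d.

With $z$ the first coordinate of $w$, put

$$U_i(w)=\big(z-z_{i+1}+7L_i(w)\big)/\theta_i .$$

Lemma 5 gives

$$U_i(w_i)=1,\qquad U_i(w_{i+1})=0,\qquad U_i(w_j)\le-5\quad(j<i).\tag{8}$$

Since $\eta_i/\theta_i$ decreases, it also gives

$$\tfrac14\eta_iU_i(w_{j+1})\le-2\,\frac{\eta_i}{\theta_i}\sum_{i<l\le j}\theta_l\le-2(m_i-m_j)\qquad(j\ge i).\tag{9}$$

We now prescribe the iterates. The variable is $x=(s,v,y,w)\in\mathbb R^3\times\mathbb R^{10}$, and $F(x)=s$. The steps are grouped into stages $i=i_0,i_0+1,\dots$. Stage $i$ starts at

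$$X_i=(s_i,v_i,z_{i+1},w_i),\qquad v_i=1\ (i\text{ even}),\quad v_i=0\ (i\text{ odd}).$$

We take $s_{i_0}=m_{i_0}+2\eta_{i_0}$ and $x^0=X_{i_0}$. In every step of stage $i$, starting from $x^k=(s,v,y,w)$, the first coordinate of $\xi^k$ is $(s+m_i)/2$. There are two kinds of steps.

- An even stage begins with $n_i=\lfloor1/(4\ell_i)\rfloor$ *short steps*. Here $\xi^k=\big((s+m_i)/2,\ 1,\ y\pm1,\ w_{i+1}\big)$ and $\lambda_k=\ell_i$. The signs alternate, so that $y$ alternates between $z_{i+1}$ and $z_{i+1}+\ell_i$. An odd stage has no short steps.
- Every stage ends with one *full step*, with $\xi^k=X_{i+1}$ and $\lambda_k=1$. This defines $s_{i+1}$.

An iterate belongs to the stage of the step that starts from it. We put $\tau^k=(m_i-s)/2=F(\xi^k)-F(x^k)$. This will turn out to be the optimal value of (1).

The iterates of stage $i$ satisfy

$$\tfrac54\eta_i\le s-m_i\le4\eta_i,\qquad -2\eta_i\le\tau^k<0,\qquad y\in J_i.\tag{10}$$

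Indeed, if this holds in stage $i$, then $\frac{13}8\eta_{i+1}\le s_{i+1}-m_{i+1}\le2\eta_i+\eta_{i+1}\le4\eta_{i+1}$. The short steps of the next stage multiply this difference by a factor between $\frac78$ and 1.

Moreover, after $l$ short steps of stage $i$,

$$w=aw_i+(1-a)w_{i+1},\qquad a=U_i(w)=(1-\ell_i)^l\in[\tfrac34,1].\tag{11}$$

Let $C$ be a closed ball containing all $x^k$ and $\xi^k$, and let $\Omega\supset C$ be an open ball. Call a function $f$ *compatible* if it is convex on $\Omega$ and

$$f(x^k)\le0,\qquad Qf(x^k,\xi^k)\le\tau^k\qquad\text{for all }k.$$

Fix a convex $\psi\in C^\infty(\mathbb R)$ that equals $u^2$ for $u\ge\frac12$ and is affine with slope $\frac12$ for $u\le0$. It is increasing, and $\psi(0)\le0$. Therefore

$$\psi(u)\le u/2,\qquad Q\psi(u,u')\le u'/2\qquad(u\le0,\ u'\in\mathbb R).\tag{12}$$

**Lemma 6:** *There is a family of compatible functions $a_i$, $i\ge i_0$, of class $r$ with bounds uniform on $\overline\Omega$, such that $a_i(x^0)\le-\eta_{i_0}$ and, for $k$ in stage $i$,*

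$$\max\{F(\xi)-F(x^k),\ Qa_i(x^k,\xi)\}>\tau^k\qquad\forall\xi\ne\xi^k.$$

*Proof:*

— Put $g_i(x)=m_i-s+\frac12\eta_i\psi(U_i(w))$. For $x^k=(s,v,y,w)$ in stage $j$ we have

$$Qg_i(x^k,\xi^k)-\tau^k=m_i-m_j+\tfrac12\eta_i\,Q\psi\big(U_i(w),U_i(w_{j+1})\big).\tag{13}$$

If $j=i$, then (13) vanishes, and $g_i(x^k)\le-\frac34\eta_i$ by (10) and (11).

If $j<i$, then $U_i(w)<0$ and $U_i(w_{j+1})\le1$, by (8) and (11). By (12), the expression (13) is at most $m_i-m_j+\frac14\eta_i\le-\frac34\eta_i$. Also $g_i(x^k)\le m_i-m_j\le-\eta_i$.

If $j>i$, then (9) gives $\frac14\eta_iU_i(w)\le-2(m_i-m_{j-1})\le0$. By (9) and (12), the expression (13) is at most $-(m_i-m_j)\le-\eta_{i+1}$. Since $s\ge m_{j-1}+\frac14\eta_j$ by (10), we also have

$$g_i(x^k)\le-(m_i-m_{j-1})-\tfrac14\eta_j\le-\tfrac14\eta_{i+1}.$$

So $g_i$ satisfies the compatibility inequalities with margin $\frac14\eta_{i+1}$, except for the equality $Qg_i(x^k,\xi^k)=\tau^k$ in stage $i$. Furthermore $g_i(x^0)\le-\frac32\eta_{i_0}$.

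— By (11), $U_i$ takes distinct values in $[\frac34,1]$ at the finitely many iterates of stage $i$. Choose a smooth $\Xi_i:\mathbb R\to\mathbb R^{13}$ that vanishes on $(-\infty,\frac12]$ and equals $\xi^k$ near the value belonging to $x^k$. Put

$$a_i=g_i+\varepsilon_iR_i,\qquad R_i(x)=|x-\Xi_i(U_i(w))|^2,\qquad\varepsilon_i>0.$$

Where $U_i<\frac12$, the Hessian of $R_i$ is positive definite. Elsewhere in $\Omega$, regarding $U_i$ as a function of $x$, we have $g_i''[h]=\eta_i(U_i'h)^2$ and

$$R_i''[h]=2|h-\Xi_i'\,U_i'h|^2-2\langle x-\Xi_i,\Xi_i''\rangle(U_i'h)^2\ge-c_i(U_i'h)^2.$$

Hence $a_i$ is convex on $\Omega$ for small $\varepsilon_i$.

We take $\varepsilon_i$ so small that, in addition, $|\varepsilon_iQR_i|\le\frac14\eta_{i+1}$ on $C\times C$, and the derivatives of $\varepsilon_iR_i$ up to order $i$ are bounded by 1 on $\Omega$. In particular $a_i(x^0)\le-\eta_{i_0}$.

Near an iterate $x^k$ of stage $i$ the function $a_i$ is quadratic, and

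$$Qa_i(x^k,\xi)=m_i-F(\xi)+\tfrac12\eta_iU_i(\xi)^2+\varepsilon_i|\xi-\xi^k|^2.$$

This equals $\tau^k$ at $\xi^k$, so $a_i$ is compatible. It also gives

$$F(\xi)-F(x^k)+Qa_i(x^k,\xi)\ge2\tau^k+\varepsilon_i|\xi-\xi^k|^2,$$

which proves the strict inequality.

— On $\Omega$, both $U_i$ and $U_i'$ are $O(1/\theta_i)$. The derivatives of order $p$ of $\eta_i\psi(U_i)$ are therefore $O(\eta_i\theta_i^{-\max\{p,2\}})$. For $r=\infty$ each of these is bounded in $i$. For finite $r$ they are bounded up to $p=\lceil r\rceil-1$, and the increment of the $p$-th derivative over a distance $h$ is

$$O\big(\min\{\theta_i^{r-p},\ \theta_i^{r-p-1}h\}\big)=O(h^{r-p}).$$

q.e.d.

**Lemma 7:** *There is a family of compatible functions $b_i$, $i$ even, of class $r$ with bounds uniform on $\overline\Omega$, such that $b_i(x^0)\le-\frac12$ and, for every short step of stage $i$,*

$$b_i\big(x^k+\lambda(\xi^k-x^k)\big)>0\qquad(\ell_i<\lambda\le1).$$

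*Proof:* Choose a convex $\omega\in C^\infty(\mathbb R)$ with

$$\omega(u)=\omega(1-u),\qquad\omega(0)=0,\qquad\omega'(0)=-2,\qquad\omega''(0)=0.$$

For $r<6$, let $\omega''$ be supported in $[0,1]$. For $r\ge6$, take the sextic with $\omega''(u)=120u^2(1-u)^2$. Put

$$W_i(y)=\ell_i^{\,q}\,\omega\Big(\frac{y-z_{i+1}}{\ell_i}\Big),\qquad b_i(x)=\psi(v)-1+W_i(y)+L_i(w).$$

These functions are convex. For $r\ge6$ the $W_i$ are sextics with bounded coefficients. For $r<6$ they are of class $r$ by the last estimate in the proof of Lemma 6, with $\ell_i$ in place of $\theta_i$. The $O$-constants below do not depend on $i$ or $i_0$.

— In a full step, $v$ passes from 1 to 0 or from 0 to 1. In both cases $Q\psi\le\frac12$. Also $L_i\le0$ at every $w_j$. The coordinate $y$ stays in $[0,z_{i_0}]$, where $W_i$ and $QW_i$ are $O(z_{i_0})$. Hence $Qb_i(x^k,\xi^k)\le-\frac14\le\tau^k$.

In the same way $b_i\le-\frac12$ at the iterates of odd stages, where $v=0$. These include $x^0$.

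— At the iterates of stage $i$ we have $b_i=0$. For a short step of this stage, $b_i=W_i(y)$ on the whole segment $[x^k,\xi^k]$. This is positive for $\lambda>\ell_i$, and

$$Qb_i(x^k,\xi^k)=-2\ell_i^{\,q-1}=-2\eta_i\le\tau^k.$$

— Let $x^k$ belong to an even stage $j\ne i$, and put $D=\operatorname{dist}(J_i,J_j)$. Then $\frac12\max\{\theta_i,\theta_j\}\le D\le z_{i_0}$, and $L_i\le-D$ on $[w_j,w_{j+1}]$. Further, $y\notin J_i$, $|y-z_{i+1}|\le5D$ and $\ell_i\le2D$.

Consider $|W_i(y)|+|W_i'(y)|+|W_i''(y)|$. For $r\ge6$ it is $O(D^4)$, because $W_i$ is a form of degree six in $(y-z_{i+1},\ell_i)$. For $r<6$ it is $O(\eta_i)$, because $|W_i'|\le2\eta_i$ everywhere and $W_i''(y)=0$. In either case it is at most $D/2$.

Thus $b_i(x^k)\le-D/2$, and for a short step

$$Qb_i(x^k,\xi^k)\le-D/2\le-\theta_j/4\le-2\eta_j\le\tau^k.$$

q.e.d.

**Theorem 2:** *Let $2<r\le\infty$ and $\alpha,\beta>0$. There are a problem (P) and a point $x^0$ satisfying (A1)–(A3), with $n=13$, $F$ linear, $C$ a ball and $T$ infinite, such that (1) and (2) have unique solutions at every step and*

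$$\delta^k\ge c\,k^{-\kappa}(\log k)^{-2r}\quad(k\ge2)\qquad\text{if }r<\infty,$$

$$k^5\delta^k\to\infty\qquad\text{if }r=\infty.$$

*Proof:*

— Let $T$ be the closure in $C^2(\overline\Omega)$ of the set of all $a_i$ and $b_i$. Each element of $T$ is taken as a constraint. Since $r>2$, the Arzelà–Ascoli theorem shows that $T$ is compact. Compatibility, the bounds of class $r$ and the bounds at $x^0$ all pass to the closure. So (A1)–(A3) hold with $\tilde x=x^0$.

— Suppose first that $\beta\ge\operatorname{diam}C$ and $\alpha\ge\max_{T\times C}|f_t(x)|$, so that $T^k_\alpha=T$. Compatibility gives $x^k\in S$ and $H^k(\xi^k)=\tau^k$. By Lemma 6, $\xi^k$ is the only solution of (1).

The objective decreases strictly along $[x^k,\xi^k]$, so (2) selects the last admissible point of this segment. In a full step this is $\xi^k$. In a short step it is the prescribed $x^{k+1}$, by Lemma 7.

For arbitrary $\alpha,\beta$, shrink the space by a homothety and multiply $F$ and all $f_t$ by one small positive factor. The iteration commutes with both operations.

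— Since $F(x^k)\to0$, we have $\hat F\le0$. For $k$ in stage $i$ it follows that

$$\delta^k\ge m_i,\qquad k\ge\sum_{i_0\le j<i,\ j\text{ even}}n_j .$$

For finite $r$ and large $i$ this gives

$$\delta^k\ge i\,\eta_{2i}\ge c\,i^{1-r}(\log i)^{-2r},\qquad k\ge c\,i^{(r+q-1)/(q-1)}.$$

Eliminating $i$ proves the first assertion.

For $r=\infty$, the ratio $\eta_j/\eta_i$ lies between two positive constants when $|j-i|\le\sqrt i$. Hence $\delta^k\ge c\sqrt i\,\eta_i$ and $k\ge c\sqrt i\,\eta_i^{-1/5}$ for large $i$. So $k^5\delta^k\ge c\,i^3\to\infty$. q.e.d.

Thus the exponent in Theorem 1 is exact for every $r$, and for $r=\infty$ the $\varepsilon$ cannot be omitted.

**Corollary:** *Let $2<r<2+\sqrt2$. On the problem of Theorem 2, linear approximants give $\delta^k=O(1/k)$, whereas quadratic Taylor approximants give $k\delta^k\to\infty$.*

*Proof:* On the compact set $C$ the linearizations are minorants with uniformly quadratic error. For such approximants, under (A1) and (A3), Theorem 3 of [1] (the case $\mu=0$) gives $\delta^{k+1}\le(1-\rho\delta^k)\delta^k$. For the second assertion, note that $\kappa<1$ exactly when $r<2+\sqrt2$. q.e.d.

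In particular, the one-sided hypotheses of Lemma 3 in [1] cannot be replaced by a two-sided error bound $O(|\xi-x|^3)$ without losing the rate $1/k$.

Theorem 2 is a lower bound for the scheme (1), (2), not for all methods that use second derivatives. It leaves open whether the exponent improves when $T$ is finite or $n<13$.
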